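# THE INF-SUP CONSTANT OF TANGENTIAL POLYGONS AND OPTIMAL SPLITTING PARAMETERS FOR THE STOKES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh, Abdolmaleki and Karimi (J. Appl. Math. & Informatics 36 (2018) 459–474) expressed the optimal parameters of a splitting method through the extreme eigenvalues of the Schur complement. For the no-slip Stokes problem the lower end of this spectrum is the square of the inf-sup constant $\beta$. We determine $\beta$ for every convex polygon whose sides all touch one circle: if $\omega$ is the smallest angle, then $\beta^2=\frac12-\frac{\sin\omega}{2\omega}$. This covers all triangles and all regular polygons, and it proves the conjectured value $\frac12-\frac1\pi$ for the square. We also show that on a rectangle the inf-sup constant of the staggered grid scheme with square cells is never below the continuous one, and converges to it. For this scheme on the square, closed formulas for the parameters follow that are optimal in the limit of fine grids.

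*AMS Mathematics Subject Classification*: 65F10, 65N06, 76D07, 30H20.

*Key words and phrases*: Saddle point problem, inf-sup constant, Schur complement, Friedrichs inequality, staggered grid.

## 1. Introduction

We study saddle point systems
$$
\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix} \tag{1}
$$
with $A$ symmetric positive definite and $B$ of full row rank. Extending a method of Cao et al. [3], Salkuyeh et al. [14] introduced the GPIU2 iteration, whose splitting matrix is
$$
\begin{pmatrix}A+\delta B^TB&0\\-(1+\theta)B&\eta^{-1}I\end{pmatrix},\qquad \delta=\eta\theta .
$$
They proved that the eigenvalues of the iteration matrix are $0$ and
$$
1-\frac{\eta\sigma_i^2}{1+\delta\sigma_i^2}, \tag{2}
$$
where $\sigma_1^2\ge\dots\ge\sigma_m^2$ are the eigenvalues of $BA^{-1}B^T$. The best parameters therefore depend on $\sigma_1$ and $\sigma_m$, which they regard as too expensive to compute for large systems. Both of their test problems are flows in a square.

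For the Stokes equations with unit viscosity and no-slip conditions in a plane domain $\Omega$, the Schur complement is the self-adjoint operator $S$ defined by
$$
\langle Sp,p\rangle=\sup_{0\ne u\in H^1_0(\Omega)^2}\frac{\big(\int_\Omega p\operatorname{div}u\big)^2}{\|\nabla u\|^2}.
$$
It acts on the space $L^2_0(\Omega)$ of real functions with mean zero. The top of its spectrum is $1$. The bottom is $\beta(\Omega)^2$, where $\beta(\Omega)$ is the inf-sup, or LBB, constant. Thus the parameter question for the Stokes problem asks for the value of $\beta$.

This question has a long history. Friedrichs [7] studied an inequality between conjugate harmonic functions, and Horgan and Payne [8] showed that its best constant is $\beta^{-2}-1$; see Costabel and Dauge [6] for general domains. Exact values are known for discs, ellipses and a few other special domains.

Call a convex polygon *tangential* if all its sides touch one circle. For such a polygon with smallest angle $\omega$, the classical bounds are
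$$
\sin^2\frac\omega4\ \le\ \beta^2\ \le\ \frac12-\frac{\sin\omega}{2\omega}. \tag{3}
$$
The lower bound is that of Horgan and Payne [6, 8]. The upper bound comes from the essential spectrum created by the corner [5, 7]. For the square, Horgan and Payne conjectured $\beta^2=2/7$, which contradicts (3). The computations of Costabel, Crouzeix, Dauge and Lafranche [5] support the conjecture $\beta^2=\frac12-\frac1\pi$ instead. Recently Liu [10] gave verified two-sided bounds on polygons. We know of no earlier exact formula for a polygon.

We prove that **the upper bound in (3) is an equality for every tangential polygon**. The proof rests on a quadrature formula for holomorphic functions with a remainder of least possible size. The passage from the quadratic inequality of Friedrichs to a linear one for integrable holomorphic functions goes back to Shapiro [15], and the normalization at an interior point is that of [8]. The new ingredient is the construction of the optimal remainder. For a different quantity, the quasiconformal reflection coefficient, Kühnau found that tangential polygons are likewise governed by their smallest angle; see [9, 17].

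Our second result concerns matrices. Shin and Strikwerda [16] proved a mesh-independent inf-sup bound for the staggered grid scheme. In general, however, discrete inf-sup constants need not converge to $\beta$ [2]. We show that on every rectangle the staggered scheme has a constant at least $\beta$, on every grid of square cells, and that this constant tends to $\beta$. Fourier methods for this problem on rectangles appear in [4, 5]. The description of the no-slip scheme as a low-rank modification of the free-slip scheme appears in [13]. We add an entrywise comparison between the discrete and continuous problems.

Section 2 contains the quadrature formula, and Section 3 derives the inf-sup constant from it. The staggered scheme is treated in Section 4. In Section 5 we select the parameters and examine the first test problem of [14]. Section 6 concludes the paper.

## 2. A quadrature formula

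We identify the plane with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. The function
$$w(\alpha)=\alpha\cot\alpha$$
is concave and decreases from $1$ to $0$ on $[0,\pi/2]$. The following lemma provides a curve that will bound the support of the remainder near a vertex of angle $2\gamma$.

**Lemma 2.1.** *Let $0<\gamma<\pi/2$, $c=w(\gamma)$ and*
$$
\ell(\alpha)=c\cos\alpha+\gamma\sin\alpha=\frac{\gamma}{\sin\gamma}\cos(\gamma-\alpha).
$$
*There are a number $\alpha_0\in(0,\gamma)$ with $\alpha_0\le0.9$ and a piecewise smooth continuous function $V\ge\ell$ on $[0,\gamma]$, with $V(0)=1$, that have the following properties.*

(i) *On $(0,\alpha_0)$ we have $V\ge1$ and*
$$
(V^2-2V\alpha\sin\alpha+\alpha^2)\big(1+(V'/V)^2\big)\le1 .
$$

(ii) *On $[\alpha_0,\gamma]$ we have $V=\ell$ and*
$$
(\gamma-\alpha)^2+(w(\alpha)-c)^2\le\sin^2\gamma .
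$$

*Proof.* The left side of the inequality in (ii) decreases with $\alpha$, so that inequality need only be checked at $\alpha_0$.

*Case 1: $\gamma\le1.4$.* Take $\alpha_0=\gamma/2$ and $V=\alpha/\sin\alpha$ on $[0,\alpha_0]$. On this interval
$$
V-\ell=(w(\alpha)-c)\cos\alpha-(\gamma-\alpha)\sin\alpha .
$$
We have $w(\alpha)-w(2\alpha)=\alpha\tan\alpha$. By concavity, $(w(\alpha)-c)/(\gamma-\alpha)\ge\tan\alpha$ when $2\alpha\le\gamma$, with equality at $\alpha_0$. Hence $V\ge\ell$, and the two pieces of $V$ join continuously.

The first factor in (i) equals $w^2$, and $V'/V=(1-w)/\alpha$. Since $0\le1-w\le1-\cos\alpha\le\alpha^2/2$, the product in (i) is at most $w^2(2-w)\le1$.

At $\alpha_0$ the left side in (ii) equals $(\gamma/2)^2/\cos^2(\gamma/2)$. The function $\gamma/(2\sin\gamma\cos(\gamma/2))$ is increasing and is less than $0.93$ at $\gamma=1.4$. This gives (ii).

*Case 2: $\gamma>1.4$.* Take $\alpha_0=0.9$ and $V=1+a\alpha^2$ on $[0,0.9]$, where $a=(\ell(0.9)-1)/0.81$.

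As a function of $\gamma$, the number $\ell(0.9)=w(\gamma)\cos0.9+\gamma\sin0.9$ is concave. It decreases for $\gamma\ge1.4$, because $-w'(1.4)>1.269>\tan0.9$. Its values at $\gamma=1.4$ and $\gamma=\pi/2$ are $1.2467\ldots$ and $1.2304\ldots$. Therefore
$$0.28<a<0.305 .$$
The function $V-\ell$ is convex on $[0,0.9]$ and vanishes at $0.9$. Its derivative there is negative, since $1.8a<0.55$ and $\ell'(0.9)>1.4\sin0.5>0.67$. Hence $V\ge\ell$.

Put $x=\alpha^2\le0.81$. From $\alpha\sin\alpha\ge x-x^2/6$ we get
$$
0\le V^2-2V\alpha\sin\alpha+\alpha^2\le1-(1-2a)x+\Big(a^2-2a+\frac13+\frac{ax}3\Big)x^2\le1-(1-2a)x .
$$
Also $(V'/V)^2\le4a^2x\le(1-2a)x$. These two bounds give (i). Finally,
$$(\pi/2-0.9)^2+w(0.9)^2<0.961<\sin^21.4,$$
which gives (ii). □

**Theorem 2.2.** *Let $\Omega$ be a tangential polygon whose inscribed circle has center $O$ and radius $r$. Let $\omega$ be its smallest angle and $k=\sin\omega/\omega$. There is a measurable function $\mu$, vanishing near $O$ and satisfying $|\mu|\le k$, such that*
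$$
\int_\Omega F=\pi r^2F(O)+\int_\Omega\mu F \tag{4}
$$
*for every integrable holomorphic function $F$ on $\Omega$. The integrals are taken with respect to area.*

*Proof.* **Step 1: reduction to an extension problem.** Suppose that $Y:\overline\Omega\to\mathbb C$ is Lipschitz, vanishes near $O$, and satisfies
$$
Y=|z-O|^2-r^2\ \text{ on }\partial\Omega,\qquad |\bar\partial Y|\le k|z-O|\ \text{ a.e. in }\Omega. \tag{5}
$$
Put $\mu=\bar\partial Y/(z-O)$. If $F$ is holomorphic near $\overline\Omega$, the function
$$
F(z)\,\frac{|z-O|^2-r^2-Y(z)}{z-O}
$$
vanishes on $\partial\Omega$, and its $\bar\partial$-derivative away from $O$ is $(1-\mu)F$. Apply Green's formula on $\Omega$ minus a small disc about $O$, and let the disc shrink. This yields (4). For general $F$, apply (4) to $F(O+s(z-O))$, which tends to $F$ in $L^1(\Omega)$ as $s\uparrow1$.

The radii to the points of tangency cut $\Omega$ into kites, one for each vertex. We construct $Y$ on each kite so that it vanishes on the two bounding radii. The pieces then form a Lipschitz function on $\overline\Omega$.

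**Step 2: the function on one kite.** Conditions (5) are preserved by similarities if $Y$ is multiplied by the square of the scale factor. So we may place the vertex at $0$ and $O$ at $1$. Let the angle at the vertex be $2\gamma$, and use the notation of Lemma 2.1. Then $r=\sin\gamma$, and the kite is
$$
\{z=\rho e^{i\alpha}:\ |\alpha|\le\gamma,\ 0\le\rho\le c/\ell(|\alpha|)\}.
$$
Put $\kappa=\sin2\gamma/(2\gamma)$. Then $\kappa\le k$ and $\kappa c=\cos^2\gamma$. Extend $V$ as an even function and define
$$
t=\frac{\rho V(\alpha)}{c},\qquad
Y=\begin{cases}\kappa(1-t)\big[c(1+t)+2z(i\alpha-c)\big],&t\le1,\\[2pt]0,&t\ge1.\end{cases} \tag{6}
$$
This function is Lipschitz. It vanishes on the bounding radii because $V\ge\ell$. It vanishes near $O$ because $t=1/c>1$ at $O$.

On the side $\alpha=\gamma$ we have $t=\rho/\cos\gamma$ and $\kappa z(i\gamma-c)=-\rho\cos\gamma$. Hence
$$
Y=(\cos\gamma-\rho)^2=|z-1|^2-r^2
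$$
there. Since $Y(\bar z)=\overline{Y(z)}$, the same holds on the other side. By the same symmetry, it remains only to prove $|\bar\partial Y|\le\kappa|1-z|$ for $0<\alpha<\gamma$, $\alpha\neq\alpha_0$ and $0<t<1$.

**Step 3: reduction to one variable.** In polar coordinates $\bar\partial=\frac12e^{i\alpha}(\partial_\rho+i\rho^{-1}\partial_\alpha)$. For $t<1$,
$$
Y/\kappa=c+2z(i\alpha-c)-\big[ct^2+2tz(i\alpha-c)\big].
$$
The three terms are homogeneous in $\rho$ of degrees $0$, $1$ and $2$. Therefore $\bar\partial Y$ is an affine function of $t$ along each ray from the vertex.

Its value at $t=0$ is $\kappa\bar\partial(2iz\alpha)=-\kappa e^{2i\alpha}$. To find its value at $t=1$, use (6) together with $z=ce^{i\alpha}/V$ and $\bar\partial t=e^{i\alpha}(V+iV')/(2c)$. The value is $-\kappa e^{2i\alpha}X$, where
$$
X=(Ve^{-i\alpha}+i\alpha-c)(1+iV'/V).
$$
With $Z=1-ce^{i\alpha}/V$, we thus have
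$$
|\bar\partial Y|=\kappa\,|(1-t)+tX|,\qquad |1-z|=|(1-t)+tZ| .
$$
Expanding the squares shows that it suffices to prove
$$
\operatorname{Re}X\le\operatorname{Re}Z\qquad\text{and}\qquad|X|\le|Z|. \tag{7}
$$

**Step 4: the range $\alpha_0<\alpha<\gamma$.** Here $V=\ell$, and direct substitution gives
$$
X=\frac{\sin\alpha}{\cos(\gamma-\alpha)}\,e^{i(\gamma-2\alpha)}\big[(\gamma-\alpha)+i(w(\alpha)-c)\big],
$$
$$
Z=\frac{\sin\alpha}{\cos(\gamma-\alpha)}(\sin\gamma-i\cos\gamma).
$$
Lemma 2.1(ii) says that $|X|\le\operatorname{Re}Z$. This implies (7).

**Step 5: the range $0<\alpha<\alpha_0$.** Let $X_0=(Ve^{-i\alpha}+i\alpha)(1+iV'/V)$. Lemma 2.1(i) says that $|X_0|\le1$. Since $V\ge1$,
$$
\operatorname{Re}X=\operatorname{Re}X_0-c\le1-c\le1-\frac{c\cos\alpha}{V}=\operatorname{Re}Z .
$$
Next put $D=|Ve^{-i\alpha}-c|=V|Z|$ and $E=2V\alpha\sin\alpha-\alpha^2$. Then $E\ge0$. Moreover $0<D\le V$, because $c<1\le V$ and $2\cos\alpha>1$. Consequently
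$$
\frac{|X|^2}{|Z|^2}=\Big(1-\frac E{D^2}\Big)(V^2+V'^2)\le\Big(1-\frac E{V^2}\Big)(V^2+V'^2)=|X_0|^2\le1 .
$$
This proves (7), and hence the theorem. □

## 3. The inf-sup constant

**Theorem 3.1.** *Let $\Omega$ be a tangential polygon with smallest angle $\omega$. Then*
$$
\beta(\Omega)^2=\frac12-\frac{\sin\omega}{2\omega}. \tag{8}
$$
*The infimum of $\langle Sp,p\rangle/\|p\|^2$ over $L^2_0(\Omega)\setminus\{0\}$ is not attained, and the spectrum of $S$ is*
$$
\Big[\frac12-\frac{\sin\omega}{2\omega},\ \frac12+\frac{\sin\omega}{2\omega}\Big]\cup\{1\}. \tag{9}
$$

*Proof.* We first recall the link with holomorphic functions [6, 8]. Write a velocity as $u=u_1+iu_2$. Then $2\partial u=\operatorname{div}u+i\operatorname{curl}u$, and $\|2\partial u\|=\|\nabla u\|$ for $u\in H^1_0$. So $\partial H^1_0$ is a closed subspace of complex $L^2(\Omega)$. By Weyl's lemma, its orthogonal complement consists of the holomorphic functions in $L^2(\Omega)$. If $P$ is the orthogonal projection onto that complement, then for real $p$
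$$
\langle Sp,p\rangle=\|p\|^2-\|Pp\|^2 .
$$
Let $\mathcal H$ be the space of square integrable holomorphic functions with mean zero, regarded as a real Hilbert space. The map $P:L^2_0\to\mathcal H$ has adjoint $P^*f=\operatorname{Re}f$, and $I-S=P^*P$. Thus $I-S$ has the same nonzero spectrum and nonzero eigenvalues as $PP^*$, whose quadratic form is $\|\operatorname{Re}f\|^2$.

Let $0\ne f\in\mathcal H$ and $g=f-\operatorname{Re}f(O)$. Then $g\ne0$ and $\operatorname{Re}\big(g(O)^2\big)\le0$. Theorem 2.2 with $F=g^2$ gives
$$
\|\operatorname{Re}g\|^2-\|\operatorname{Im}g\|^2=\operatorname{Re}\int_\Omega g^2\le\int_\Omega|\mu||g|^2<k\|g\|^2 .
$$
The last inequality is strict because $\mu$ vanishes near $O$. Now $\operatorname{Im}g=\operatorname{Im}f$, and $\|\operatorname{Re}f\|\le\|\operatorname{Re}g\|$ since $f$ has mean zero. Hence
$$(1-k)\|\operatorname{Re}f\|^2<(1+k)\|\operatorname{Im}f\|^2.$$
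Applying this to both $f$ and $if$, we obtain
$$
\frac{1-k}2\|f\|^2<\|\operatorname{Re}f\|^2<\frac{1+k}2\|f\|^2 . \tag{10}
$$
Therefore the spectrum of $S$ is contained in the set (9), and $(1-k)/2$ is not an eigenvalue.

For the reverse inequality in (8), place a vertex of angle $\omega$ at $0$, with its bisector along the positive real axis. Take $f_\varepsilon=z^{\varepsilon-1}$. As $\varepsilon\downarrow0$,
$$
\int_\Omega|f_\varepsilon|^2=\frac\omega{2\varepsilon}+O(1),\qquad
\int_\Omega f_\varepsilon^2=\frac{\sin\omega}{2\varepsilon}+O(1),\qquad
\int_\Omega f_\varepsilon=O(1).
$$
After the mean is subtracted, the ratio $\|\operatorname{Re}f_\varepsilon\|^2/\|f_\varepsilon\|^2$ tends to $(1+k)/2$. This proves (8) and shows that the infimum is not attained.

Finally, it is proved in [5] that the essential spectrum of $S$ on a polygon contains $1$ and, for each angle $\omega_j$, the interval with endpoints $\frac12\pm\frac{|\sin\omega_j|}{2\omega_j}$. This gives the remaining inclusion in (9). □

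Table 1 lists some cases.

**Table 1.** The lower bound in (3) and the exact value.

| Polygon | $\sin^2(\omega/4)$ | $\beta^2$ |
|---|---|---|
| Right isosceles triangle | 0.0381 | $\frac12-\frac{\sqrt2}{\pi}\approx0.0498$ |
| Equilateral triangle | 0.0670 | $\frac12-\frac{3\sqrt3}{4\pi}\approx0.0865$ |
| Square | 0.1464 | $\frac12-\frac1\pi\approx0.1817$ |
| Regular hexagon | 0.2500 | $\frac12-\frac{3\sqrt3}{8\pi}\approx0.2933$ |

**Remark 3.1.** On a tangential polygon, the best constant in Friedrichs' inequality $\|\operatorname{Re}f\|^2\le\Gamma\|\operatorname{Im}f\|^2$, $f\in\mathcal H$, is therefore
$$\Gamma=\frac{\omega+\sin\omega}{\omega-\sin\omega}.$$
The best constant $C$ such that $\operatorname{div}u=p$ has a solution $u\in H_0^1(\Omega)^2$ with $\|\nabla u\|^2\le C\|p\|^2$ for every $p\in L^2_0$ is $2\omega/(\omega-\sin\omega)$. The proof also shows that the bound $k$ in Theorem 2.2 cannot be lowered.

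## 4. The staggered grid scheme

Let $R=(0,N_1)\times(0,N_2)$ be divided into unit cells, with $N_1,N_2\ge2$. The cell size does not affect the Schur complement. Let $G_j$ be the $(N_j-1)\times N_j$ forward difference matrix, and put
$$
T_j=G_j^TG_j+\tau\,(e_1e_1^T+e_{N_j}e_{N_j}^T).
$$
The staggered scheme for unit viscosity has the blocks
$$
A=\begin{pmatrix}G_1G_1^T\otimes I+I\otimes T_2&0\\0&T_1\otimes I+I\otimes G_2G_2^T\end{pmatrix},\qquad
B^T=\begin{pmatrix}G_1\otimes I\\ I\otimes G_2\end{pmatrix}. \tag{11}
$$
The value $\tau=2$ gives the usual marker-and-cell scheme, in which ghost velocities are obtained by reflection. The value $\tau=1$ corresponds to zero ghost velocities. Let $S_h$ be the restriction of $BA^{-1}B^T$ to pressures with mean zero.

**Theorem 4.1.** *Let $0<\tau\le2$. All eigenvalues of $S_h$ lie in $[\beta(R)^2,1]$. If $N_1,N_2\to\infty$ with a fixed ratio, the smallest eigenvalue tends to $\beta(R)^2$. In particular, for $N_1=N_2$ the number $\frac12-\frac1\pi$ is the best lower bound valid on all grids.*

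*Proof.* **Step 1: Gram matrices.** We treat $S_h$ and $S$ together, using normalized cosine bases in both variables. Put $x_m=m\pi/(2N_1)$. Let $\lambda_m$ be the $m$th eigenvalue of the Neumann Laplacian in the first variable, and let $v_m$ be the value of its normalized eigenfunction at the left end. For $m\ge1$,
$$
\lambda_m=4\sin^2x_m,\quad v_m=\sqrt{2/N_1}\,\cos x_m\qquad(\text{discrete case},\ m<N_1),
$$
$$
\lambda_m=4x_m^2,\quad v_m=\sqrt{2/N_1}\qquad(\text{continuous case}).
$$
Define $y_n,\lambda_n',v_n'$ in the same way for the second variable.

On the $m$th mode in the first variable, $m\geq1$, the first velocity component contributes $\lambda_m(\lambda_m+T_2)^{-1}$ to the Schur complement. In the continuous case $T_2$ is the Dirichlet Laplacian. The mode $m=0$ receives no contribution from this component.

Let $H=(\lambda_m+L)^{-1}$, where $L$ is the Neumann Laplacian in the second variable. Let $b^\pm=(e_1\pm e_{N_2})/2$; in the continuous case use the point masses at the two ends in place of $e_1$ and $e_{N_2}$. The cosine coefficients of $b^+$ are $v_n'$ for even $n$ and zero for odd $n$. For $b^-$ the parities are exchanged. We have
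$$
(\lambda_m+T_2)^{-1}=H-\sum_\pm\frac{(Hb^\pm)(Hb^\pm)^T}{g_m^\pm},\qquad
g_m^\pm=\langle b^\pm,Hb^\pm\rangle+\frac1{2\tau}. \tag{12}
$$
In the discrete case this is the Sherman–Morrison formula. In the continuous case the term $1/(2\tau)$ is omitted, and the sum removes the boundary values of the Neumann solution.

On the mode $(m,n)\ne(0,0)$, the terms $H$ from the two velocity components contribute $(\lambda_m+\lambda_n')/(\lambda_m+\lambda_n')=1$. So in both cases the identity minus the Schur complement equals
$$
\sum_{m\ge1,\pm}\varphi_m^\pm(\varphi_m^\pm)^T+\sum_{n\ge1,\pm}\tilde\varphi_n^\pm(\tilde\varphi_n^\pm)^T. \tag{13}
$$
Here $\varphi_m^\pm$ is the $m$th cosine in the first variable times $(\lambda_m/g_m^\pm)^{1/2}Hb^\pm$. The vectors $\tilde\varphi_n^\pm$ and the numbers $\tilde g_n^\pm$ are defined by exchanging the variables. In particular $S_h\le I$.

Let $\mathcal G_h$ and $\mathcal G$ be the Gram matrices of the vectors in (13), in the discrete and continuous cases respectively. Then
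$$
\|\mathcal G_h\|=1-\lambda_{\min}(S_h),\qquad\|\mathcal G\|=1-\beta(R)^2 .
$$
The $\varphi_m^\pm$ are mutually orthogonal, and so are the $\tilde\varphi_n^\pm$. When the parity of $n$ matches the sign of $\varphi_m$ and the parity of $m$ matches the sign of $\tilde\varphi_n$,
$$
\langle\varphi_m,\tilde\varphi_n\rangle=\frac{\sqrt{\lambda_m\lambda_n'}\;v_mv_n'}{(\lambda_m+\lambda_n')^2\sqrt{g_m\tilde g_n}} . \tag{14}
$$
The other cross products vanish. Thus both Gram matrices have nonnegative entries.

For the lower bound we may assume $\tau=2$, since decreasing $\tau$ decreases $A$ and increases $S_h$. We show that each entry of $\mathcal G_h$ is at most the corresponding entry of $\mathcal G$. This implies $\|\mathcal G_h\|\le\|\mathcal G\|$.

**Step 2: explicit formulas.** Write $N=N_2$ and $x=x_m$, and define $\xi\in(0,x)$ by $\sinh\xi=\sin x$. In the discrete case $Hb^\pm$ is a multiple of $\cosh(\xi(N+1-2j))$ or $\sinh(\xi(N+1-2j))$, $1\le j\le N$. In the continuous case it is a multiple of $\cosh(x(N-2s))$ or $\sinh(x(N-2s))$, $0<s<N$. Substitution gives
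$$
g_m^\pm=\tfrac14\coth\xi\,(\coth N\xi)^{\pm1}\quad(\text{discrete}),\qquad
g_m^\pm=\frac{(\coth Nx)^{\pm1}}{4x}\quad(\text{continuous}). \tag{15}
$$
The diagonal entry is $\|\varphi_m^\pm\|^2=-\lambda_m\,\partial\log g_m^\pm/\partial\lambda_m$. With $\psi(s)=s/\sinh s$, its discrete and continuous values are respectively
$$
\frac12\Big[\operatorname{sech}^2\xi\pm\frac{\tanh\xi}{\xi}\,\psi(2N\xi)\Big]
\qquad\text{and}\qquad\frac12\big[1\pm\psi(2Nx)\big]. \tag{16}
$$

**Step 3: off-diagonal entries.** We have $\coth\xi\ge1/\xi$, and both functions $(\coth Ns)^{\pm1}/s$ decrease in $s$. So the discrete $g_m^\pm$ is at least the continuous one, and likewise for $\tilde g_n^\pm$.

Put $y=y_n$ and assume by symmetry that $x\le y$. Then
$$\sin^2x+\sin^2y\ge\Big(\frac{\sin y}{y}\Big)^2(x^2+y^2).$$
The ratio of the discrete value of (14) to the continuous value is therefore at most $(y/\sin y)^3\cos y$. This is at most $1$, by the classical inequality $\cos y\le(\sin y/y)^3$ on $(0,\pi/2)$ [11].

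**Step 4: diagonal entries.** For the minus sign in (16), use $\tanh\xi/\xi\ge\operatorname{sech}^2\xi$ and the fact that $\psi\le1$ is decreasing. The discrete bracket is at most
$$\operatorname{sech}^2\xi\,\big(1-\psi(2N\xi)\big)\le1-\psi(2Nx).$$

For the plus sign, put $a=\sin^2x$. Since $\tanh\xi\le\xi$, it suffices to show that
$$
\psi(2N\xi)-\psi(2Nx)\le\tanh^2\xi=\frac a{1+a}. \tag{17}
$$
First, $-s\psi'(s)\le3/4$ for $s>0$. Indeed,
$$
3\sinh^2s-4s(s\cosh s-\sinh s)=\sum_{j\ge1}\frac{\frac32\,4^j-16j(j-1)}{(2j)!}\,s^{2j}\ge s^2\Big(3-\frac{s^2}3+\frac{s^6}{210}\Big)>0 .
$$
The last bracket is positive for $s^2\le9$ by its first two terms, and for $s^2\ge9$ by its last two. Hence the left side of (17) is at most $\frac34\log(x/\xi)$.

The power series of $\arcsin$ has nonnegative coefficients, so $x/\sin x\le1+ba$ with $b=\pi/2-1$. Also $\sinh\xi/\xi\le e^{\xi^2/6}\le e^{a/6}$. The function $(1+a)\log(1+ba)$ is convex on $[0,1]$ and vanishes at $0$. Therefore
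$$
(1+a)\log\frac x\xi\le(1+a)\log(1+ba)+\frac{(1+a)a}6\le\Big(2\log\frac\pi2+\frac13\Big)a\le\frac43a .
$$
This proves (17), and with it the lower bound.

**Step 5: convergence.** Fix $\tau\in(0,2]$ and $N_1/N_2$. The matrix $\mathcal G$ depends only on this ratio. For fixed $m$ we have $x_m\to0$ and $\xi/x_m\to1$. Changing $\tau$ adds only a constant to the discrete $g_m^\pm$, which tends to infinity. So (14)–(16) show that every fixed entry of $\mathcal G_h$ tends to the corresponding entry of $\mathcal G$. Testing with finitely supported vectors gives $\liminf\|\mathcal G_h\|\ge\|\mathcal G\|$, which proves convergence. The last assertion follows from Theorem 3.1. □

**Remark 4.1.** Formula (16) with $m=1$ gives $\beta(R)^2\le\frac12\big(1-\psi(\pi N_2/N_1)\big)$. This tends to zero for long rectangles, as is well known [4]. Thus (8) does not hold for all convex polygons.

## 5. Selection of the parameters

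On the square, the two spectral quantities required in [14] can now be replaced by constants.

**Corollary 5.1.** *Consider (11) with $N_1=N_2=q$ and $0<\tau\le2$, restricted to pressures with mean zero. Fix $\delta>0$ and choose*
$$
\eta^*=\frac{2(1+\delta)\big(2\pi+\delta(\pi-2)\big)}{3\pi-2+2\delta(\pi-2)},\qquad\theta^*=\frac\delta{\eta^*}.
$$
*For every $q\ge2$, the spectral radius of the GPIU2 iteration matrix is at most*
$$
\varrho^*=\frac{\pi+2}{3\pi-2+2\delta(\pi-2)} .
$$
*It tends to $\varrho^*$ as $q\to\infty$. For any other fixed pair with $\eta\theta=\delta$, the limit is larger.*

*Proof.* Let $\beta^2=\frac12-\frac1\pi$. By Theorem 4.1, the numbers $\sigma_i^2/(1+\delta\sigma_i^2)$ lie between
$$s_-=\frac{\beta^2}{1+\delta\beta^2}\qquad\text{and}\qquad s_+=\frac1{1+\delta},$$
and the smallest tends to $s_-$. For $q\ge4$ the largest equals $s_+$, because the matrix (13) has rank at most $4(q-1)<q^2-1$.

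By (2), the spectral radius is at most $\max_\pm|1-\eta s_\pm|$ and tends to this value. The unique minimizer is $\eta=2/(s_++s_-)=\eta^*$, and the minimum is $(s_+-s_-)/(s_++s_-)=\varrho^*$. □

For $\delta=1$ this gives $\eta^*\approx3.059$, $\theta^*\approx0.327$ and $\varrho^*=(\pi+2)/(5\pi-6)\approx0.530$.

The first test problem in [14], a standard benchmark [1], differs slightly from (11). Its blocks are
$$
A=I_2\otimes(I\otimes T+T\otimes I),\qquad B^T=\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix}, \tag{18}
$$
where $T=\nu h^{-2}\operatorname{tridiag}(-1,2,-1)$ and $F=h^{-1}\operatorname{tridiag}(-1,1,0)$ have order $q$. Here $m=q^2$, and the constant pressure is no longer in the kernel of $B^T$.

**Proposition 5.2.** *For (18) with $q\ge4$,*
$$
\nu\sigma_1^2=1,\qquad\nu\sigma_{m-1}^2\ge\frac12-\frac1\pi,\qquad\nu\sigma_m^2=\frac2q\big(1+O(q^{-1/2})\big).
$$

*Proof.* By scaling, take $\nu=h=1$. Write $M=BA^{-1}B^T$, so that
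$$p^TMp=\max_u\,(2p^TBu-u^TAu).$$
Setting to zero the $2q$ velocity unknowns belonging to the first row of $F$ produces (11) with $\tau=1$. Write $p=\bar p\mathbf 1+p_0$, where $p_0$ has mean zero, and put $\beta^2=\frac12-\frac1\pi$. Theorem 4.1 gives
$$
p^TMp\ge p_0^TS_hp_0\ge\beta^2\|p_0\|^2. \tag{19}
$$
This proves the bound for $\sigma_{m-1}$.

Extending $u$ by zero to the infinite grid and taking Fourier transforms shows that $\|Bu\|^2\le u^TAu$. Hence $\sigma_1\le1$. Equality holds by (19), because $S_h$ has the eigenvalue $1$.

The number $\mathbf 1^TBu$ is the sum of the $2q$ unknowns just mentioned. Each is adjacent to a zero boundary value, so their squares sum to at most $u^TAu$. Thus $\mathbf 1^TM\mathbf 1\le2q$ and $\sigma_m^2\le2/q$.

For the lower bound, put $\chi_j=\min\{1,j/\sqrt q,(q+1-j)/\sqrt q\}$. Let the first component of $u$ be $(1-(i-1)/q)\chi_j$, where $i$ is the index on which $F$ acts for that component. Define the second component symmetrically. Then
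$$
u^TAu\le2q+O(\sqrt q),\qquad\|Bu\|\le2,\qquad\mathbf 1^TBu=2q-O(\sqrt q).
$$
Using (19), we obtain
$$
\big(2q-O(\sqrt q)\big)|\bar p|\le|p^TBu|+2\|p_0\|\le\big(\sqrt{2q}+O(1)\big)(p^TMp)^{1/2}.
$$
Therefore $\|p\|^2=q^2\bar p^2+\|p_0\|^2\le\big(q/2+O(\sqrt q)\big)\,p^TMp$. □

**Remark 5.1.** The choice made in [14], following Golub and Greif [12], is $\delta=\|A\|_2/\|B\|_2^2$. For (18) this tends to $\nu$. By (2) and Proposition 5.2, the parameters that minimize the spectral radius then satisfy $\theta\to1/4$ and $\eta\to4\nu$. This agrees with Table 1 of [14], which reports $\theta=0.293,\ 0.277,\ 0.266$ for $q=16,\ 32,\ 64$, and $\eta=0.004$ on the two finer grids with $\nu=0.001$. These limits are caused by one eigenvalue of order $1/q$. All the other eigenvalues of $\nu BA^{-1}B^T$ lie in $[\frac12-\frac1\pi,1]$.

## 6. Conclusion

The inf-sup constant of a tangential polygon is determined by its smallest angle through formula (8). In particular, $\beta^2=\frac12-\frac1\pi$ for the square. On rectangles, the staggered scheme with square cells has an inf-sup constant at least as large as the continuous one and recovers it in the limit. For the square, this gives explicit GPIU2 parameters with a sharp mesh-independent convergence factor. The value of $\beta$ for polygons that are not tangential, and for polyhedra, is not determined here.
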